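\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,tikz}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\Label}{Label}
\DeclareMathOperator{\sinc}{sinc}

\begin{document}

\begin{center}
{\large\bf A Complexity Dichotomy for Support Vector Machines in $p$-norm Reproducing Kernel Banach Spaces}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent{\bf Abstract:}
Tensor methods for support vector machines in $p$-norm reproducing kernel Banach spaces require $p=\frac{2m}{2m-1}$. We prove that this restriction belongs to the problem itself. For the Gaussian kernel and a convex classification loss, the label that the machine gives to a test point can be computed in polynomial time if and only if $p=\frac{2m}{2m-1}$, unless $\mathrm{P}=\mathrm{NP}$. For every other rational $p>1$ the problem is PP-hard, and for $p=1$ it is NP-hard, even if the test point lies outside the margin. With randomized reductions, hardness holds for every lower semi-continuous margin loss that prefers the correct label. For $p=\frac{2m}{2m-1}$ with $m\geq2$ and $N$ training points, the cost $N^{2m-1}$ of one tensor prediction is optimal under the strong exponential time hypothesis, after any polynomial-time training. For the min kernel and the hinge loss, the dichotomy for $p>1$ already occurs in dimension one.

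\section{Introduction}\label{sec:1}

A support vector machine (SVM) in a reproducing kernel Hilbert space can be trained and evaluated in polynomial time although it uses infinitely many features. Xu and Ye \cite{XuYe} replaced the $2$-norm of the feature coefficients by the $p$-norm and obtained a reproducing kernel Banach space (RKBS) $\mathcal{B}^p_K(X)$. A representer theorem holds for all $1<p<\infty$, but it gives a finite kernel formula only for $p=\frac{2m}{2m-1}$, where the kernel matrix is replaced by a tensor of order $2m$. Salzo, Suykens and Rosasco \cite{SSR} solve the convex problem with this tensor, and note that for other exponents their algorithm needs finitely many features. Mo, Wei and Ye \cite{MWY} give a splitting method for lower semi-continuous loss functions. They adopt $p=\frac{2m}{2m-1}$ as a computational convenience, test the Gaussian kernel and the min kernel, and end with the question of how to solve the SVM for all $1\leq p<\infty$.

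In this paper we determine for which $p$ the resulting classifier can be computed in polynomial time by any method. We use the two kernels and the feature expansions of \cite{MWY}, and obtain the following results for rational $p$.
\begin{enumerate}
\item For $p=\frac{2m}{2m-1}$ and a convex loss, training takes polynomial time, and one prediction takes about $N^{2m-1}$ operations (Theorem \ref{thm:upper}).
\item For every other $p>1$, finding the label assigned by the Gaussian SVM is PP-hard, that is, as hard as counting the solutions of a Boolean formula. For $p=1$ it is NP-hard. This remains true when $|f_D(x)|\geq1$ at the test point, and the loss may be nonconvex or discontinuous (Theorem \ref{thm:main}).
\item Under the strong exponential time hypothesis (SETH), no polynomial-time training can lower the exponent $2m-1$ for $m\geq 2$. At the hard exponents $p>1$, relative accuracy $\varepsilon$ costs at least $\varepsilon^{-1+o(1)}$ (Theorem \ref{thm:seth}).
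\item For the min kernel, PP-hardness holds on $X=[0,1]$ with the hinge loss and $\lambda=1$ (Theorem \ref{thm:min}).
\end{enumerate}
The first item follows from known tools. The lower bounds are our contribution. They show, for example, that $p=2$ and $p=\frac43$ are tractable while every rational exponent between them is not.

The closest earlier result is due to Celentano, Misiakiewicz and Montanari \cite{CMM}. Under assumptions on the feature distribution, they show that random features reach inverse polynomial accuracy for all $p>1$, and they prove NP-hardness at $p=1$ for truncated ReLU features. Backurs, Indyk and Schmidt \cite{BIS} prove an almost quadratic lower bound under SETH for $p=2$. We know of no earlier superpolynomial lower bound for these convex problems with $p>1$. Even integer exponents are known to be exceptional elsewhere: for distances between probabilistic automata \cite{CMR,Kiefer}, for the closest vector problem \cite{ABGS} and for subspace sketches \cite{LWW}. We borrow an alternating sum of the type used in \cite{ABGS,LWW}. The main new step is to force every minimizer of an SVM with a given kernel and an arbitrary loss to display such a sum, with margin one, at a test point.

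\begin{figure}[h]
\centering
\begin{tikzpicture}[every node/.style={draw,rectangle,align=center,font=\small,minimum height=1cm}]
\node(1) at (0,0){Boolean\\ formula};
\node(2) at (2.9,0){Average of the\\ duality mapping};
\node(3) at (6.2,0){Almost disjoint\\ feature vectors};
\node(4) at (9.3,0){Label outside\\ the margin};
\draw[thick,->] (1)--(2); \draw[thick,->] (2)--(3); \draw[thick,->] (3)--(4);
\end{tikzpicture}
\caption{The steps of the reduction for $p>1$.}
\end{figure}

Section \ref{sec:2} defines the spaces and the computational problem. Section \ref{sec:3} contains the algorithm, and Section \ref{sec:4} the lower bounds for the Gaussian kernel. Section \ref{sec:5} treats the min kernel. Section \ref{sec:6} states the limits of the results.

\section{Support Vector Machines in $p$-norm Reproducing Kernel Banach Space}\label{sec:2}

Throughout, $p\geq1$ is a fixed rational number and $q=p/(p-1)\in(1,\infty]$. Thus $p=\frac{2m}{2m-1}$ means $q=2m$. Constants, including those in $O(\cdot)$ and $\poly(\cdot)$, may depend on $p$ and on the loss function. We write $\N=\{1,2,\dots\}$, $\N_0=\N\cup\{0\}$, and $\one$ for a vector of ones.

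\subsection{$p$-norm Reproducing Kernel Banach Space}

The Gaussian kernel $K_1(x,x')=e^{-\|x-x'\|^2}$ on $X=[-2,2]^d$ and the min kernel $K_2(x,x')=\prod_j(\min\{x_j,x_j'\}-x_jx_j')$ on $X=[0,1]^d$ have the univariate features
\[
\varphi_j(t)=\Big(\frac{2^j}{j!}\Big)^{1/2}t^je^{-t^2}\ \ (j\in\N_0),\qquad
\varphi_j(t)=\frac{\sqrt2\sin(j\pi t)}{j\pi}\ \ (j\in\N),
\]
respectively. For a multi-index $n$, put $\phi_n(x)=\prod_{j=1}^d\varphi_{n_j}(x_j)$, and let $\phi(x)=(\phi_n(x))_n$. Then $\phi(x)\in l^q\cap c_0$ and $\|\phi(x)\|_q\leq2^{O(d)}$. Following \cite{XuYe,MWY}, let
\[
\mathcal{B}^p_K(X)=\Big\{f=\sum_na_n\phi_n:\ a\in l^p\Big\},\qquad\|f\|=\|a\|_p.
\]
Uniqueness of Taylor and Fourier coefficients shows that $f$ determines $a$.

\subsection{Support Vector Machines and the Label Problem}

Let $L:\R\to[0,\infty)$ be lower semi-continuous. For training data $D=((x_i,y_i))_{i=1}^N$ in $X\times\{\pm1\}$ and $\lambda>0$, consider
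\begin{equation}\label{eq:svm}
\min_{f\in\mathcal{B}^p_K(X)}\ \frac1N\sum_{i=1}^NL(y_if(x_i))+\lambda\|f\|^p.
\end{equation}
The objective is coercive and weak$^*$ lower semi-continuous on $l^p$, so a minimizer $f_D$ exists. The SVM gives $x$ the label $\sgn f_D(x)$.

\medskip
\noindent{\bf Problem $\Label(p,K,L)$.}
The input consists of the dimension $d$, rational $D$, $\lambda$ and $x\in X$ written in binary, and $b\in\N_0$ written in unary. It is promised that some $y\in\{\pm1\}$ satisfies $yf_D(x)\geq2^{-b}$ for every minimizer $f_D$ of Optimization (\ref{eq:svm}). The output is $y$.
\medskip

The problem does not prescribe how $f_D$ is represented. For $b=0$ it is solved by any algorithm that evaluates any minimizer with absolute error less than $1$.

\subsection{Duality Mapping and Tensor}

For $p>1$, let $J(s)=|s|^{q-1}\sgn s$, acting on sequences coordinatewise, and let $\eta=\min\{1,q-1\}$. The map $J:l^q\to l^p$ is a bijection, and $\|a\|_p^p$ has derivative $pJ^{-1}(a)$. We have
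\begin{equation}\label{eq:holder}
\|J(g)-J(g')\|_p=O\big(\|g-g'\|_q^{\eta}\,(\|g\|_q+\|g'\|_q)^{q-1-\eta}\big).
\end{equation}
This is elementary for scalars, and extends to sequences by H\"older's inequality.

Let $q=2m$ and $k_{2m}(t_1,\dots,t_{2m})=\sum_j\varphi_j(t_1)\cdots\varphi_j(t_{2m})$. For $K_1$ and $K_2$ this equals
\[
e^{-\sum_lt_l^2}\sum_{j\geq0}\frac{(2^mt_1\cdots t_{2m})^j}{(j!)^m}
\quad\text{and}\quad
-\frac{2^{m-1}}{(2m)!}\sum_{\sigma\in\{\pm1\}^{2m}}\sigma_1\cdots\sigma_{2m}\,\overline{B}_{2m}\Big(\frac12\sum_l\sigma_lt_l\Big),
\]
where $\overline{B}_{2m}$ is the $1$-periodic Bernoulli function. Both expressions can be evaluated in time polynomial in the input length and the number of digits required. The tensor kernel $K^{(2m)}$ is the product of $k_{2m}$ over the $d$ coordinates. For $g=\sum_ic_i\phi(x_i)$, expanding the powers gives
\begin{align}
\|g\|_{2m}^{2m}&=\sum_{i_1,\dots,i_{2m}}c_{i_1}\cdots c_{i_{2m}}K^{(2m)}(x_{i_1},\dots,x_{i_{2m}}),\label{eq:tensor1}\\
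\langle J(g),\phi(x)\rangle&=\sum_{i_1,\dots,i_{2m-1}}c_{i_1}\cdots c_{i_{2m-1}}K^{(2m)}(x_{i_1},\dots,x_{i_{2m-1}},x).\label{eq:tensor2}
\end{align}

\subsection{Representer Theorem}

The following facts are standard (see \cite{XuYe,SSR}). For $u\in\R^N$, put
\[
g(u)=\frac1{p\lambda N}\sum_{i=1}^Nu_iy_i\phi(x_i).
\]

\begin{lemma}\label{lem:rep}
Let $p>1$.
\begin{enumerate}
\item[(i)] Every minimizer of Optimization (\ref{eq:svm}) has coefficients $a=J(\sum_ic_i\phi(x_i))$ for some $c\in\R^N$.
\item[(ii)] If $L$ is convex, the minimizer is unique. It is characterized by $a=J(g(u))$ for some $u$ with $-u_i\in\partial L(y_i\langle a,\phi(x_i)\rangle)$ for all $i$.
\item[(iii)] If $L(t)=\max\{0,1-t\}$ and $\|g(\one)\|_q^{q-1}\max_i\|\phi(x_i)\|_q\leq1$, then $a=J(g(\one))$.
\end{enumerate}
\end{lemma}

\begin{proof}
A minimizer has least norm among the functions with the same values at $x_1,\dots,x_N$. Hence $J^{-1}(a)$ vanishes on the common kernel of the functionals $\phi(x_i)$, which gives (i). Part (ii) is the optimality condition of a strictly convex problem. In (iii), the function with coefficients $J(g(\one))$ has absolute value at most $1$ at each $x_i$, so (ii) holds with $u=\one$.
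\end{proof}

\section{Tensor Method for Support Vector Machines in $\frac{2m}{2m-1}$-norm Reproducing Kernel Banach Space}\label{sec:3}

We call $L$ polynomial-time computable if $L(t)$ can be found with error $2^{-b}$ in time polynomial in $b$ and the length of the rational number $t$. Let $B$ bound the bit length of $\lambda$ and of each coordinate of the training and test points. We use the ellipsoid method in the following form \cite[Theorem 4.3.13]{GLS}: given approximate values of a convex function on $\R^N$, its minimum over a cube can be approximated within $\epsilon$, at a point within $\epsilon$ of the cube, in oracle time polynomial in the description of the cube and $\log(1/\epsilon)$. The comparison is with the points at distance at least $\epsilon$ from the boundary.

\begin{theorem}\label{thm:upper}
Let $K\in\{K_1,K_2\}$, and let $L$ be convex and polynomial-time computable.
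\begin{enumerate}
\item[(i)] Let $p=\frac{2m}{2m-1}$. After training in time $\poly(N,d,B,b)$, each value $f_D(x)$ can be found with error less than $2^{-b}$ in time $N^{2m-1}\poly(d,B,b,\log N)$.
\item[(ii)] For every $p>1$, such an approximation can be found in polynomial time with a $\#\mathrm{P}$ oracle.
\end{enumerate}
\end{theorem}

\begin{proof}
Since $\lambda\|f_D\|^p\leq L(0)$, we can compute an integer $T=2^{O(d+B)}$ with $|f_D(x_i)|\leq T$. The subgradients of $L$ on $[-T,T]$ are bounded by any integer $U\geq\max\{L(T+1),L(-T-1)\}$, and we can take $U=2^{\poly(d,B)}$. Define
\[
L_T^*(s)=\max_{|t|\leq T}\,(st-L(t)),\qquad Q(u)=(p-1)\lambda\|g(u)\|_q^q+\frac1N\sum_{i=1}^NL_T^*(-u_i).
\]
The function $L_T^*$ is polynomial-time computable by univariate convex optimization. Let $u^*\in[-U,U]^N$ be given by Lemma \ref{lem:rep}(ii). At $u^*$, the $i$-th partial derivative of the first term of $Q$ is $y_if_D(x_i)/N$, and $y_if_D(x_i)\in\partial L_T^*(-u_i^*)$. Thus $u^*$ minimizes the convex function $Q$ on $\R^N$.

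If $q=2m$, then (\ref{eq:tensor1}) evaluates $Q$ in polynomial time. The ellipsoid method on $[-U-1,U+1]^N$ returns $u$ with $Q(u)\leq Q(u^*)+\epsilon$. Put $g=g(u)$ and $g^*=g(u^*)$. Convexity of $L_T^*$ and $Q(\frac{u+u^*}2)\geq Q(u^*)$ give
\begin{equation}\label{eq:mid}
\frac{\|g\|_q^q+\|g^*\|_q^q}2-\Big\|\frac{g+g^*}2\Big\|_q^q\leq\frac{\epsilon}{2(p-1)\lambda}.
\end{equation}
By Clarkson's inequality, the left side is at least $2^{-q}\|g-g^*\|_q^q$ for $q\geq2$. Both $\|g\|_q$ and $\|g^*\|_q$ are at most $2^{\poly(d,B)}$. By (\ref{eq:holder}), some $\epsilon=2^{-\poly(d,B,b)}$ ensures $|\langle J(g),\phi(x)\rangle-f_D(x)|\leq2^{-b-2}$ on $X$. Rounding $u$ to $\poly(d,B,b)$ bits adds at most $2^{-b-2}$. Evaluating (\ref{eq:tensor2}) with the same error proves (i).

For (ii), we evaluate the series for $\|g\|_q^q$ and $\langle J(g),\phi(x)\rangle$ directly. It suffices to keep the indices whose entries are polynomially bounded for $K_1$, and exponentially bounded for $K_2$. What remains is a sum of exponentially many polynomial-time computable terms, which a $\#\mathrm{P}$ oracle evaluates. If $q<2$, then Taylor's formula and H\"older's inequality bound the left side of (\ref{eq:mid}) from below by $\frac{q(q-1)}8\|g-g^*\|_q^2(\|g\|_q+\|g^*\|_q)^{q-2}$. The rest of the argument is unchanged.
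\end{proof}

\section{Complexity Analysis}\label{sec:4}

In this section $K=K_1$. We refer to \cite{AB} for the classes NP, PP and $\#\mathrm{P}$, and recall that $\mathrm{NP}\subseteq\mathrm{PP}$ and $\mathrm{P}^{\mathrm{PP}}=\mathrm{P}^{\#\mathrm{P}}$.

\subsection{Assumptions}

\begin{assumption}\label{ass}
The loss $L:\R\to[0,\infty)$ is lower semi-continuous, and
\[
\inf_{t>0}L(t)<\inf_{t\leq0}L(t).
\]
\end{assumption}

The inequality says only that some correct prediction is better than all wrong ones. It holds for the four losses tested in \cite{MWY}, for the least squares, logistic and ramp losses, and for the indicator function of $\{t<1\}$. By lower semi-continuity at $0$, there are constants $t_+,\tau,\gamma>0$ such that
\begin{equation}\label{eq:tau}
L(t)\geq L(t_+)+2\gamma\qquad\text{for all }t\leq\tau.
\end{equation}

Boolean variables take the values $+1$ (true) and $-1$ (false). A $w$-CNF is a conjunction of clauses with at most $w$ literals each. Let $\gap(F)$ be the sum of $z_1$ over the satisfying assignments $z$ of a CNF $F$. It is PP-hard to find the sign of $\gap(F)$ for a $3$-CNF with $\gap(F)\neq0$. Indeed, a PP instance asks whether a circuit accepts more inputs than it rejects, and ties can be excluded. One introduces a variable for each gate and lets $z_1$ be the output.

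\subsection{The Dichotomy}

\begin{theorem}\label{thm:main}
Suppose that Assumption \ref{ass} holds and that $p\neq\frac{2m}{2m-1}$ for all $m\in\N$. Consider $\Label(p,K_1,L)$ with $b=0$.
\begin{enumerate}
\item[(i)] If $p>1$, the problem is PP-hard under randomized polynomial-time many-one reductions, even for training points in $\{0,\pm1\}^d$. The reduction is deterministic if $L$ is convex or subanalytic.
\item[(ii)] If $p=1$, the problem is NP-hard under deterministic reductions.
\end{enumerate}
\end{theorem}

Together with Theorem \ref{thm:upper}, this gives the classification.

\begin{corollary}
Let $L$ be convex and polynomial-time computable, and suppose that Assumption \ref{ass} holds. If $\mathrm{P}\neq\mathrm{NP}$, then $\Label(p,K_1,L)$ is solvable in polynomial time if and only if $p=\frac{2m}{2m-1}$ for some $m\in\N$. For all other $p>1$, it is equivalent to $\#\mathrm{P}$ under polynomial-time Turing reductions.
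\end{corollary}

For part (i), we first encode $\gap(F)$ in an average involving $J$, and then build an SVM whose prediction is a large multiple of this average. Let $p>1$, and define
\[
\rho=\Big(\sum_{j\geq0}\varphi_j(1)^q\Big)^{1/q},\qquad\nu_j=\frac{\varphi_j(1)^q}{\rho^q},\qquad\beta=\sum_{j\geq0}(-1)^j\nu_j\in(-1,1).
\]
A \emph{sign polynomial of length $N$} in $\xi\in\{\pm1\}^v$ is an expression
\[
P(\xi)=\sum_{i=1}^Ny_i\xi^{S_i},\qquad y_i\in\{\pm1\},\quad\xi^S=\prod_{j\in S}\xi_j,
\]
in which terms may be repeated. For $S_0\subseteq\{1,\dots,v\}$, put
\[
\mathcal{E}(P,S_0)=\E\big[\xi^{S_0}J(P(\xi))\big],
\]
where the $\xi_j$ are independent signs with mean $\beta$. Let $s_i\in\{\pm1\}^v$ equal $-1$ exactly on $S_i$, for $0\leq i\leq N$. Since $\varphi_j(-1)=(-1)^j\varphi_j(1)$, the substitution $\xi_j=(-1)^{n_j}$ gives
\begin{equation}\label{eq:average}
\sum_{n\in\N_0^v}J\Big(\sum_ic_iy_i\phi_n(s_i)\Big)\phi_n(s_0)=\rho^{qv}\,\E\Big[\xi^{S_0}J\Big(\sum_ic_iy_i\xi^{S_i}\Big)\Big].
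\end{equation}
Uniform signs are easy to simulate. If each of $s$ uniform signs is replaced by a product of $R$ new variables of mean $\beta$, then the expectation of a function bounded by $N^{q-1}$ changes by at most
\begin{equation}\label{eq:bias}
s|\beta|^RN^{q-1}.
\end{equation}

The first lemma singles out the even integers. Similar identities appear in \cite{ABGS,LWW}.

\begin{lemma}\label{lem:kappa}
Let $r>q$ be odd, and let $\sigma_1,\dots,\sigma_r$ be independent uniform signs. Then
\[
\kappa_r:=\E\Big[\sigma_1\cdots\sigma_rJ\Big(\sum_j\sigma_j\Big)\Big]=(-1)^{\frac{r-1}2}\,\frac2\pi\,\Gamma(q)\sin\frac{\pi q}2\int_0^\infty\frac{\sin^ru}{u^q}\,du.
\]
If $q$ is not an even integer, then for all such $r$ in one residue class modulo $4$ we have $\kappa_r>0$ and $1/\kappa_r=O(r)$.
\end{lemma}

\begin{proof}
For $1<q<2$, the classical sine integral gives
\[
J(s)=\frac2\pi\,\Gamma(q)\sin\frac{\pi q}2\int_0^\infty\frac{\sin(su)}{u^q}\,du.
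\]
The formula follows from $\E[\sigma_1\cdots\sigma_r\,e^{\mathrm{i}u\sum_j\sigma_j}]=(\mathrm{i}\sin u)^r$. Both sides are analytic in $q$ on the strip $1<\operatorname{Re}q<r+1$, so it holds there. Splitting the integral at the multiples of $\pi$ gives an alternating series with decreasing terms. Its sum is at least
\[
\int_0^\pi\big(u^{-q}-(u+\pi)^{-q}\big)\sin^ru\,du\geq\big(\pi^{-q}-(2\pi)^{-q}\big)\frac2{r+1}.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:cnf}
Fix $w$, and suppose that $q$ is not an even integer. From a $w$-CNF $F$ of length $|F|$ with $v$ variables and $\gap(F)\neq0$, one can construct $P$ and $S_0$ in polynomial time such that
\[
\sgn(\gap(F))\,\mathcal{E}(P,S_0)\geq2^{-v}/\poly(|F|).
\]
\end{lemma}

\begin{proof}
By repeating clauses, assume that their number $r$ is as in the last sentence of Lemma \ref{lem:kappa}. By repeating literals, assume that clause $j$ has exactly $w$ literals, with values $z_{j1},\dots,z_{jw}$. Put
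\[
P(z,\sigma)=\sum_{j=1}^r\sigma_j\Big(2^w-\prod_{l=1}^w(1-z_{jl})\Big).
\]
This is a sign polynomial of length $2^{w+1}r$. The bracket equals $2^w$ if clause $j$ is satisfied, and $0$ otherwise. If $z$ violates clause $j$, then $P$ does not depend on $\sigma_j$, so $\sigma_1\cdots\sigma_rJ(P)$ has mean zero. If $z$ satisfies $F$, then $P=2^w\sum_j\sigma_j$. Thus, for uniform $z$ and $\sigma$,
\[
\E\big[z_1\sigma_1\cdots\sigma_rJ(P)\big]=2^{w(q-1)-v}\kappa_r\gap(F).
\]
Now apply (\ref{eq:bias}) with $R=O(v+r)$.
\end{proof}

We will make Optimization (\ref{eq:svm}) close to $N$ copies of the scalar problem
\[
\omega(\mu)=\min_{t\in\R}\ \big(L(t)+\mu|t|^p\big),\qquad\mu>0.
\]
The next lemma shows that its solution is stable for most $\mu$, whatever the loss.

\begin{lemma}\label{lem:scalar}
Suppose that Assumption \ref{ass} holds and $p>1$. There are a constant $A$ and a compact interval $I\subset(0,\frac1{2p}]$ of positive length with the following property for all small $h>0$. Call $\mu\in I$ stable if the set
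\[
\{t:\ L(t)+\mu|t|^p\leq\omega(\mu)+h^4\}
\]
lies in $[\tau,A]$ and has diameter at most $Ah$. Then any subset of $I$ whose points are at least $h^2/2$ apart contains $O(1/h)$ unstable points. If $L$ is convex or subanalytic, then every $\mu\in I$ is stable.
\end{lemma}

\begin{proof}
Choose $I$ so that $\mu t_+^p\leq\gamma$ on $I$, and let $t$ belong to the displayed set. For small $h$, (\ref{eq:tau}) gives $t>\tau$, and $\mu t^p\leq L(0)+1$ gives $t=O(1)$. The function $\omega$ is concave. Let $\omega'$ be its right derivative. From $\omega(\mu\pm h^2)\leq\omega(\mu)+h^4\pm h^2t^p$ we obtain
\[
\omega'(\mu+h^2)-h^2\leq t^p\leq\omega'(\mu-h^2)+h^2.
\]
For suitable $A$, therefore, $\mu$ is stable whenever $\omega'(\mu-h^2)-\omega'(\mu+h^2)\leq h$. Over a separated set these differences have sum $O(1)$, because the intervals $[\mu-h^2,\mu+h^2]$ have bounded overlap and $\omega'$ is monotone and bounded near $I$. This proves the first claim.

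For the second, it suffices to shrink $I$ so that $\omega'$ is Lipschitz near it. If $L$ is convex, the minimizer $t(\mu)>0$ is unique and $\omega'(\mu)=t(\mu)^p$. Since $-p\mu t(\mu)^{p-1}\in\partial L(t(\mu))$ and $t(\mu)$ is nonincreasing, $\mu t(\mu)^{p-1}$ is nondecreasing. Hence $t(\mu)$ is locally Lipschitz. If $L$ is subanalytic, then $\omega|_I$ is determined by a bounded part of the graph of $L$. It is therefore definable in the o-minimal structure of globally subanalytic sets, and a definable function of one variable is $C^2$ outside a finite set \cite{DM}.
\end{proof}

The following lemma is the central construction. It also applies when $q$ is even, provided that $q\neq2$.

\begin{lemma}\label{lem:master}
Suppose that Assumption \ref{ass} holds, $p>1$ and $p\neq2$. Let $P$ be a sign polynomial of length $N$ in $v$ variables, and let $b\in\N$. In time $N\poly(v,b,\log N)$ one can construct data $D$ with $N$ points in $\{0,\pm1\}^d$ and a random rational $\lambda$. For each $S_0$, one can construct a point $x(S_0)$ in time $\poly(v,b,\log N)$. Here $d,B=\poly(v,b,\log N)$, and with probability at least $0.99$ the implication
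\[
|\mathcal{E}(P,S_0)|\geq2^{-b}\quad\Longrightarrow\quad\sgn(\mathcal{E}(P,S_0))\,f_D(x(S_0))\geq1
\]
holds for all $S_0$ and all minimizers $f_D$. If $L$ is convex or subanalytic, the construction is deterministic and always succeeds.
\end{lemma}

\begin{proof}
\emph{Step 1: an amplifying coordinate.} Define
\[
H(t)=\rho^{-q}\sum_j\varphi_j(1)^{q-1}\varphi_j(t)=e^{1-t^2}\sum_j\nu_jt^j.
\]
Then $H(1)=1$ and $H'(1)=\sum_jj\nu_j-2$. The recursion $j^{q/2}\nu_j=2^{q/2}\nu_{j-1}$ gives $\sum_jj^{q/2}\nu_j=2^{q/2}$. Since $q\neq2$, the strict Jensen inequality shows that $H'(1)\neq0$. Fix a rational $\alpha\in(0,2)$ with $H(\alpha)>1$.

\emph{Step 2: the data.} Let $h$ be a small power of $2$ and let $k\in\N$, both to be fixed in Step 4. Put $\delta=h^5/N^2$ and $l=\lceil\log_2(N+1)\rceil$, and take $R=O(\log(N/h))$ with $l\nu_0^R\leq\delta^q$. Let $u_i$ consist of $2l$ blocks of length $R$, obtained by replacing each of the $l$ binary digits of $i$ by $(\one,0)$ or $(0,\one)$ according to its value. Set
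\[
x_i=(s_i,\one_k,u_i)\ \text{ with label }y_i,\qquad x(S_0)=(s_0,\alpha\one_k,0).
\]
All $\phi(x_i)$ have $q$-norm $\Lambda=\rho^{v+k+lR}$. Put $\psi_i=y_i\phi(x_i)/\Lambda$ and $\mu=N\lambda/\Lambda^p$. If we write $f=\Lambda^{-1}\sum_na_n\phi_n$, then Optimization (\ref{eq:svm}), multiplied by $N$, becomes
\begin{equation}\label{eq:normal}
\min_{a\in l^p}\ \sum_{i=1}^NL(t_i)+\mu\|a\|_p^p,\qquad t_i=\langle a,\psi_i\rangle.
\end{equation}
Compute a rational approximation $\Theta$ of $\Lambda^p/N$ with small constant relative error. Let $\lambda=\Theta\mu'$, where $\mu'$ is a uniformly random multiple of $h^2$ in a fixed dyadic interval whose closure is interior to $I$. The possible values of $\mu$ lie in $I$, are at least $h^2/2$ apart, and their number is of order $h^{-2}$. By Lemma \ref{lem:scalar}, $\mu$ is stable with probability $1-O(h)$. For convex or subanalytic $L$, any choice of $\mu'$ is stable. From now on let $\mu$ be stable, and let $t_*\in[\tau,A]$ attain $\omega(\mu)$.

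\emph{Step 3: all minimizers.} Let $\Pi_i$ be the set of multi-indices that are nonzero on exactly those blocks where $u_i$ equals $\one$. These sets are disjoint. Since $\varphi_j(0)=0$ for $j\geq1$, the vector $\psi_{i'}$ vanishes on $\Pi_i$ for $i'\neq i$. Let $\psi_i'$ be the restriction of $\psi_i$ to $\Pi_i$, and let $\vartheta=\|\psi_i'\|_q$. Then
\[
\vartheta^q=(1-\nu_0^R)^l\geq1-\delta^q,\qquad\|\psi_i-\psi_i'\|_q\leq\delta.
\]
The vector $t_*\vartheta^{-q}\sum_iJ(\psi_i')$ has all $t_i=t_*$, and the $p$-th power of its norm is $Nt_*^p\vartheta^{-p}$. So the minimum in (\ref{eq:normal}) is at most $N\omega(\mu)+O(N\delta)$.

Let $a$ be any minimizer. Then $\|a\|_p=O(N)$. Also $|t_i|\leq\|a|_{\Pi_i}\|_p+\delta\|a\|_p$, so $\|(t_i)_i\|_p\leq(1+N\delta)\|a\|_p$. Consequently
\[
\sum_{i=1}^N\big(L(t_i)+\mu|t_i|^p\big)\leq N\omega(\mu)+O(N^2\delta)\leq N\omega(\mu)+h^4
\]
for small $h$. Each summand is at least $\omega(\mu)$, so stability gives $t_i=t_*+O(h)$ for every $i$. By Lemma \ref{lem:rep}(i), $a=J(\sum_ic_i\psi_i)$ for some $c$. On $\Pi_i$ this equals $J(c_i)J(\psi_i')$, whence $t_i=J(c_i)\vartheta^q+O(N\delta)$. Since $t_*\in[\tau,A]$, we conclude that
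\begin{equation}\label{eq:coef}
c_i=J^{-1}(t_*)+O(h),\qquad i=1,\dots,N.
\end{equation}
None of these constants depends on $k$.

\emph{Step 4: the prediction.} Only the indices that vanish on all $2l$ blocks contribute at $x(S_0)$. For these indices, the blocks contribute the factor $e^{-lR}$ to $\phi_n(x_i)$. By (\ref{eq:average}) and the definition of $H$,
\[
f_D(x(S_0))=\frac{H(\alpha)^k}{(e^{q-1}\rho^q)^{lR}}\ \E\Big[\xi^{S_0}J\Big(\sum_ic_iy_i\xi^{S_i}\Big)\Big].
\]
By (\ref{eq:holder}) and (\ref{eq:coef}), the expectation equals $t_*\mathcal{E}(P,S_0)+O(N^{q-1}h^\eta)$. Choose $h$, with $\log(1/h)=O(b+\log N)$, so that this error is at most $\tau2^{-b-1}$ and the failure probability is at most $0.01$. Then choose $k=O(lR+b)$ so that the factor in front is at least $2^{b+1}/\tau$. This gives the required implication and the stated sizes.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm:main}(i)]
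Given a $3$-CNF $F$ with $\gap(F)\neq0$, apply Lemma \ref{lem:cnf} and then Lemma \ref{lem:master}. The resulting instance has polynomial size, and when the construction succeeds every minimizer satisfies $\sgn(\gap(F))f_D(x)\geq1$.
\end{proof}

\begin{remark}
For the hinge loss we have $t_*=1$, and the multipliers $p\mu c_i$ in Lemma \ref{lem:rep}(ii) lie in $(0,1)$. Hence $y_if_D(x_i)=1$ for all $i$. Part (i) therefore also holds for the hard-margin SVM and for minimal norm interpolation of the labels, which have no parameter $\lambda$.
\end{remark}

\begin{proof}[\bf Proof of Theorem \ref{thm:main}(ii)]
Subtracting a constant, assume that $\inf L=0$. Define $\omega$ as before, with $p=1$. Then $\omega(\mu)\to0$ as $\mu\to0$, so we can fix $\mu_0>0$ with $\mu_0t_++2\omega(\mu_0)<2\gamma$.

Let $F$ be a $3$-CNF with $v$ variables and $r$ clauses. As in Lemma \ref{lem:cnf}, eight times the number of violated clauses is a sign polynomial $V$ of length $8r$. Let $W=2^R$ be the least power of $2$ with $W\geq8r+3$, and put
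\[
P=-1+\underbrace{1+\dots+1}_{W+2\text{ padding terms}}-V.
\]
The term $-1$ has index $i=1$. The length of $P$ is $N\leq2W$. We have $\max P=W+1$ if $F$ is satisfiable, and $\max P<W$ otherwise.

Let $u_i$ have $N$ blocks of length $2R$, of which the $i$-th is $\one$ and the others are $0$. Put $x_i=(s_i,\frac12\one_k,u_i)$ with label $y_i$. The maximum of $\varphi_j(1)$ is $\sqrt2/e$ and is attained exactly at $j=1,2$. The maximum of $\varphi_j(\frac12)$ is $e^{-1/4}$ and is attained only at $j=0$. Thus
\[
\Lambda:=\|\phi(x_i)\|_\infty=(\sqrt2/e)^{v+2R}e^{-k/4}.
\]
Normalize as in (\ref{eq:normal}), and choose a rational $\lambda$ with $\mu\in[\mu_0/2,\mu_0]$. Let $a$ be any minimizer.

\emph{Step 1: the support of $a$.} Consider the columns $(\psi_{i,n})_{i=1}^N$. A minimizer uses neither a zero column nor a column parallel to a longer one, since its norm could then be reduced without changing any $t_i$. Hence each index in the support of $a$ has its first $v$ entries in $\{1,2\}$ and its next $k$ entries zero, and is of one of two types.
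\begin{itemize}
\item A \emph{private} index of $i$ has entries in $\{1,2\}$ on block $i$ and vanishes on the other blocks. Its column is plus or minus the $i$-th unit vector.
\item A \emph{shared} index vanishes on all blocks. Its column is $W^{-1}(y_i\xi^{S_i})_i$, where $\xi_j=(-1)^{n_j}$. Every $\xi\in\{\pm1\}^v$ occurs.
\end{itemize}
Let $\Sigma$ be the $l^1$ norm of the shared part of $a$.

\emph{Step 2: signs.} Using private indices only, we see that the minimum is at most $N\omega(\mu)$. Thus $\mu\|a\|_1\leq N\omega(\mu)$, and the shared contribution to $t_i$ has absolute value at most $\Sigma/W\leq2\omega(\mu)/\mu$. We can therefore reset the private coefficients of $i$ to obtain $t_i=t_+$, while the regularization term grows by at most $\mu t_++2\omega(\mu)<2\gamma$. By (\ref{eq:tau}) and minimality, $t_i>\tau$ for all $i$.

Since $a$ has least norm for its values $t_i$, linear programming duality gives $c\in\R^N$ such that $|\sum_ic_i\psi_{i,n}|\leq1$ for all private and shared $n$, and $\sum_ic_i\psi_{i,n}=\sgn a_n$ whenever $a_n\neq0$. In particular $|c_i|\leq1$, and each nonzero private contribution to $t_i$ has the sign of $c_i$. For a shared $n$ with $a_n\neq0$,
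\[
\sgn(a_n)\sum_{i\text{ padding}}c_i\geq W-(8r+1)>0.
\]
So all nonzero shared coefficients have the same sign. If it were negative, some padding term $i$ would have $c_i<0$, and then $t_i\leq0$. Hence all shared coefficients are nonnegative.

\emph{Step 3: the shared part detects satisfiability.} Summing the entries of each column gives
\begin{equation}\label{eq:shared}
\sum_it_i\leq\|a\|_1+\frac{\max P-W}W\,\Sigma.
\end{equation}
Private indices alone produce the values $t_i$ with norm $\sum_it_i$, so $\|a\|_1\leq\sum_it_i$. If $F$ is unsatisfiable, (\ref{eq:shared}) forces $\Sigma=0$. If $F$ is satisfiable, put the coefficient $\tau$ on a shared index with $P(\xi)=W+1$ and complete the values $t_i$ with private indices. This shows that $\|a\|_1\leq\sum_it_i-\tau/W$, and (\ref{eq:shared}) gives $\Sigma\geq\tau$.

\emph{Step 4: the prediction.} Let $x=(\one_v,0,u)$, where $u$ equals $\epsilon\one$ on block $1$ and vanishes elsewhere, and $\epsilon\in(0,\frac12)$ is a rational constant. Then
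\[
f_D(x)=G\Big(\Sigma+W\sum_{n\text{ private of }1}a_n\epsilon^{e(n)}\Big),\qquad G=e^{k/4}\Big(\frac{e^{1-\epsilon^2}}{\sqrt2}\Big)^{2R}\geq e^{k/4},
\]
where $e(n)\in[2R,4R]$ is the sum of the entries of $n$ on block $1$. If $F$ is unsatisfiable, these $a_n$ are nonpositive with sum $-t_1$, so $f_D(x)\leq-G\tau\epsilon^{4R}$. If $F$ is satisfiable, then $\|a\|_1=O(W)$ gives $f_D(x)\geq G\big(\tau-O((2\epsilon)^{2R})\big)\geq G\tau/2$ for small $\epsilon$. Some $k=O(R)$ makes $|f_D(x)|\geq1$ in both cases.
\end{proof}

\subsection{Optimality of the Tensor Method}

SETH \cite{IP} states that for every $\epsilon>0$ there is $w$ such that satisfiability of $w$-CNFs with $v$ variables cannot be decided in time $O(2^{(1-\epsilon)v})$.

\begin{theorem}\label{thm:seth}
Assume SETH, and let $0<\epsilon<1$.
\begin{enumerate}
\item[(i)] Let $p=\frac{2m}{2m-1}$ with $m\geq2$, and let $L$ be convex or subanalytic and satisfy Assumption \ref{ass}. No algorithm can preprocess $(D,\lambda)$ in polynomial time and then solve $\Label(p,K_1,L)$ with $b=0$ in time $N^{2m-1-\epsilon}\poly(d,B)$ per test point.
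\item[(ii)] Let $p>1$ not be of the form $\frac{2m}{2m-1}$, and let $L$ be the hinge loss. No algorithm can compute $f_D(x)$ with error $\varepsilon\|f_D\|\,\|\phi(x)\|_q$, for given $\varepsilon\in(0,1)$, in time $\varepsilon^{-1+\epsilon}\poly(N,d,B)$.
\end{enumerate}
\end{theorem}

Part (i) matches Theorem \ref{thm:upper}(i). Its proof combines Lemma \ref{lem:master} with the splitting of variables due to Williams \cite{Williams} and a parity gadget of the kind used in \cite{SV}.

\begin{proof}
Let $F$ be a $w$-CNF with $v$ variables and no repeated clauses, and let $V_0$ be a set of its variables. Form $F'$ with two new variables $z_1,z_2$ as follows. Add the literal $\neg z_1$ to each clause, and add the clause $z_1\vee z$ for $z=z_2$ and for each old variable $z\notin V_0$. If an assignment of $V_0$ has $s$ extensions satisfying $F$, then the sum of $z_1$ over its extensions satisfying $F'$ is $2s-1$.

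(i) Put $r=2m-1$, so that $J(t)=t^r$. We have $\beta\neq0$, because
\[
\sum_{j\geq0}(-1)^j\Big(\frac{2^j}{j!}\Big)^m\leq1-\Big(\frac43\Big)^m+\Big(\frac23\Big)^m<0.
\]
Suppose that preprocessing takes time $O((NdB)^C)$ with $C\geq1$, and let $\zeta=1/(2C+r)$. Divide the old variables into groups $V_1,\dots,V_r$ of size $\lfloor\zeta v\rfloor$ and a remainder $V_0$. Add $z_1,z_2$ to $V_1$, and let $M$ be the number of clauses of $F'$.

Introduce $R$ variables $\xi$ for each pair consisting of a clause of $F'$ and a set $T\subseteq\{0,\dots,r\}$. For an assignment $\alpha_j$ of $V_j$, let $S(\alpha_j)$ contain the variables of those pairs for which $j\in T$ and $\alpha_j$ satisfies the clause. A clause satisfied by $(\alpha_0,\dots,\alpha_r)$ has exactly half of its $2^{r+1}R$ variables in the symmetric difference of $S(\alpha_0),\dots,S(\alpha_r)$. A violated clause has none. Put $\theta=\beta^{2^rR}\in(0,1)$, and let $\chi$ be the product of the variables outside $S(\alpha_0)$. Then
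\[
\E\big[\chi\,\xi^{S(\alpha_1)}\cdots\xi^{S(\alpha_r)}\big]=\theta^{M+\#\{\text{violated clauses}\}}.
\]
Let $P_1=\sum_{\alpha_1}z_1(\alpha_1)\xi^{S(\alpha_1)}$, and $P_j=\sum_{\alpha_j}\xi^{S(\alpha_j)}$ for $2\leq j\leq r$. The sign polynomial $P=\sum_j\sigma_jP_j$ has length $N=O(2^{\zeta v})$ and does not depend on $\alpha_0$. For uniform $\sigma$,
\[
\E\big[\chi\,\sigma_1\cdots\sigma_rP^r\big]=r!\,\E[\chi P_1\cdots P_r]=r!\,\theta^M(2s-1+\Delta),\qquad|\Delta|\leq N^r\theta,
\]
where $s$ counts the extensions of $\alpha_0$ satisfying $F$. Take $R=O(\log N)$ with $N^r\theta\leq\frac12$. By (\ref{eq:bias}), we may replace each $\sigma_j$ by a product of $\poly(v)$ new variables, keeping the sign of this expectation and a lower bound $2^{-\poly(v)}$ on its absolute value.

Lemma \ref{lem:master} now gives one training problem with $d,B=\poly(v)$, and one test point for each $\alpha_0$. Its label is $+1$ exactly when $\alpha_0$ extends to a solution of $F$. Thus satisfiability is decided in time
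\[
\big(2^{C\zeta v}+2^{(1-r\zeta)v}\,2^{(r-\epsilon)\zeta v}\big)\poly(v)\leq2^{(1-\epsilon\zeta)v}\poly(v).
\]
As $\zeta$ does not depend on $w$, this contradicts SETH.

(ii) Take $V_0=\emptyset$ and apply Lemma \ref{lem:cnf} to $F'$. Use the data $(s_i,y_i)$, the test point $s_0$ and an integer $\lambda\geq\rho^{pd}$ with $O(d)$ bits, where $d$ is the number of variables of $P$. Lemma \ref{lem:rep}(iii) applies, and (\ref{eq:average}) gives
\[
\frac{f_D(s_0)}{\|f_D\|\,\|\phi(s_0)\|_q}=\frac{\mathcal{E}(P,S_0)}{(\E|P|^q)^{1/p}}.
\]
This number has absolute value at least $2^{-v}/\poly(v)$, and it is positive exactly when $F$ is satisfiable. Some $\varepsilon=2^{-v}/\poly(v)$ therefore decides satisfiability in time $2^{(1-\epsilon)v}\poly(v)$, contradicting SETH.
\end{proof}

\section{An Example in Dimension One}\label{sec:5}

The dimension grows in the constructions above. For the min kernel, whose features decay slowly, one dimension is enough.

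\begin{theorem}\label{thm:min}
Let $p>1$ not be of the form $\frac{2m}{2m-1}$, and let $L$ be the hinge loss. Then $\Label(p,K_2,L)$ is PP-hard under deterministic many-one reductions, even for $d=1$ and $\lambda=1$.
\end{theorem}

Here $b$ is polynomial in the size of the formula. We store an assignment in the residues of the frequency $n$, an idea that goes back to Plaisted \cite{Plaisted}.

\begin{proof}
\emph{Step 1: a periodic sequence.} Let $F$ be a $3$-CNF with $v$ variables and $\gap(F)\neq0$. Fix an odd $r>q$ with $\kappa_r>0$. Let $M_0<\dots<M_v$ be the first primes above $2^{r+1}$, and let $M$ be their product. For $1\leq j\leq v$, let $z_j(n)$ be $1$ if $n\equiv\pm1$, be $-1$ if $n\equiv\pm2\pmod{M_j}$, and be $0$ otherwise. Let $V(n)$ be the number of $j$ with $z_j(n)=0$ plus the number of clauses in which no literal has the value $1$.

Enumerate $\{\pm1\}^r$. If $n\equiv\pm i\pmod{M_0}$ with $1\leq i\leq2^r$, let $\chi(n)$ and $s(n)$ be the product and the sum of the entries of the $i$-th vector. Otherwise let both be $0$. For $W\geq2r$, put
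\[
C(n)=\chi(n)z_1(n)\big(WV(n)+s(n)\big),\qquad\overline{J}=\frac1M\sum_{n=1}^MJ(C(n)).
\]
For $t\geq2r$, the mean value theorem for finite differences gives
\[
\E\Big[\sigma_1\cdots\sigma_rJ\Big(t+\sum_j\sigma_j\Big)\Big]=O(t^{q-1-r})=O(1/t).
\]
Moreover, $V(n)=0$ exactly when $z(n)$ is a satisfying assignment, and each assignment has $2^v$ representatives modulo $M_1\cdots M_v$. The Chinese remainder theorem yields
\[
M\overline{J}=2^{r+1+v}\kappa_r\gap(F)+O(M/W).
\]
Let $W$ be a large constant multiple of $M$, so that $\sgn(\gap(F))\overline{J}\geq2\kappa_r/M$.

The sequence $C$ is a sum of polynomially many even sequences, each of which has as a period a product of at most five of the primes. Their discrete Fourier transforms give
\[
C(n)=\sum_{j=1}^Hw_j\cos(n\pi\omega_j),\qquad\omega_j\in\tfrac2M\mathbb{Z},\quad H=\poly(|F|),
\]
where the $w_j$ can be computed to any polynomial number of bits. Round them to rational numbers, and redefine $C$ and $\overline{J}$ by this formula. By (\ref{eq:holder}), polynomial precision ensures
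\begin{equation}\label{eq:mean}
\sgn(\gap(F))\,\overline{J}\geq\kappa_r/M.
\end{equation}
The new $C$ is still even and $M$-periodic. Put $Z=H+\sum_j|w_j|\leq2^{\poly(|F|)}$.

\emph{Step 2: the data.} For a small rational $\theta>0$, take the $N=2H$ points $\omega_j\pm w_j\theta$ with labels $\pm1$. Move them into $[0,1]$ by translations through even integers and by the reflection $(x,y)\mapsto(-x,-y)$. These operations preserve $y\varphi_n(x)$. With $\sinc t=(\sin t)/t$, we get
\[
g(\one)_n=\frac{2\sqrt2\,\theta}{pN}\,C_\theta(n),\qquad C_\theta(n)=\sum_jw_j\cos(n\pi\omega_j)\sinc(n\pi w_j\theta).
\]
Since $|C_\theta(n)|\leq Z\min\{1,1/(n\theta)\}$, we have $\|g(\one)\|_q^q=O(Z^q\theta^{q-1})$. For small $\theta$, Lemma \ref{lem:rep}(iii) gives
\begin{equation}\label{eq:minpred}
f_D(x)=\frac{\sqrt2}\pi\Big(\frac{2\sqrt2\,\theta}{pN}\Big)^{q-1}\sum_{n\geq1}J(C_\theta(n))\frac{\sin(n\pi x)}n.
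\end{equation}
We take $x=1/T$, where $T$ is a positive multiple of $M$.

\emph{Step 3: the main term.} Write $J(C(n))=\sum_{k=0}^{M-1}b_k\cos(2\pi kn/M)$, so that $b_0=\overline{J}$ and $\sum_kb_k=J(C(0))$. The identity $\sum_n\sin(nt)/n=(\pi-t)/2$ for $0<t<2\pi$ gives
\begin{equation}\label{eq:mainterm}
\sum_{n\geq1}J(C(n))\frac{\sin(n\pi/T)}n=\frac\pi2\Big(\overline{J}-\frac{J(C(0))}T\Big).
\end{equation}

\emph{Step 4: the error.} Put $e(n)=J(C_\theta(n))-J(C(n))$. As $\sinc$ is Lipschitz and $M$ divides $T$,
\[
C_\theta(n)-C(n)=O(Z^2n\theta),\qquad C_\theta(n+T)-C_\theta(n)=O(Z^2T\theta).
\]
By (\ref{eq:holder}), the periodicity of $C$ and the bound on $|C_\theta(n)|$, there is $Z'=O(Z^{q+1})$ with
\begin{align*}
|e(n)|&\leq Z'\min\{1,(n\theta)^\eta\}\leq Z'(n\theta)^{\eta/3},\\
|e(n+T)-e(n)|&\leq Z'\min\{(T\theta)^\eta,(n\theta)^{-\eta}\}\leq Z'(T^2\theta/n)^{\eta/3}.
\end{align*}
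The sine changes sign when $n$ increases by $T$. Pairing $n$ with $n+T$ within consecutive blocks of length $2T$, we obtain
\[
\Big|\sum_{n\geq1}e(n)\frac{\sin(n\pi/T)}n\Big|\leq\sum_{n\geq1}\Big(\frac{T|e(n)|}{n^2}+\frac{|e(n+T)-e(n)|}n\Big)=O(Z'T\theta^{\eta/3}).
\]
Choose first $T$ and then $\theta$, both of polynomial bit length, so that Step 2 applies and both this error and $Z^{q-1}/T$ are at most $\kappa_r/(4M)$. Then (\ref{eq:mean}), (\ref{eq:minpred}) and (\ref{eq:mainterm}) give $\sgn(\gap(F))f_D(1/T)\geq2^{-b}$ for some computable $b=\poly(|F|)$.
\end{proof}

\section{Final Remarks}\label{sec:6}

The exponents $\frac{2m}{2m-1}$ used in \cite{MWY} are the only rational ones at which the Gaussian SVM has a polynomial-time prediction rule, unless $\mathrm{P}=\mathrm{NP}$. Under SETH, their tensor formula also has the best possible exponent. A splitting method for another exponent may still converge, but the classifier defined by the minimizer cannot be evaluated efficiently in general. In Theorem \ref{thm:min} the coefficients of the representer theorem are even known in advance, since they equal $y_i/(pN)$.

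All our lower bounds are worst-case statements about global minimizers. In the instances of Theorem \ref{thm:main}(i), the product $\|f_D\|\,\|\phi(x)\|_q$ is exponentially large. The results are therefore compatible with sampling methods whose cost is polynomial in the inverse relative accuracy, such as random features \cite{CMM} or the recent approximation scheme for related sums in \cite{BCFM}. Theorem \ref{thm:seth}(ii) shows that such a polynomial dependence is necessary. We make no tractability claim for nonconvex losses at $p=\frac{2m}{2m-1}$, and we leave open the exact complexity at $p=1$.

\end{document}
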